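# Dimension-free Oracle Complexity of Normal Stochastic Programs with Inexact Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study two classical functions of stochastic programming with a normally distributed right-hand side: the expectation of a convex Lipschitz recourse cost, and the negative log-probability of a convex set. They are accessible only through approximate supporting hyperplanes, which may be requested in a neighborhood of the feasible set, with a tolerance of our choice.

Fix the Lipschitz constant and the diameter of the feasible set, measured in standard deviations. We give a deterministic bundle-type method that minimizes the expected recourse to accuracy $\epsilon$ with $\epsilon^{-2/5}$ oracle calls, up to logarithmic factors, in any dimension. The same bound holds under a probabilistic constraint of level at least $1/2$, met to within $\epsilon$. For a linear objective and a joint probabilistic constraint on $m$ linear inequalities, the bound is $\epsilon^{-1/3}$, with a further factor polylogarithmic in $m$. In high dimension, no deterministic method has better exponents, even with exact data.

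Very few calls need to be accurate. If tolerance $\delta$ costs $\delta^{-\nu}$ with a fixed $\nu\ge1$, the oracle work of the whole run is within logarithmic factors of the cost of one call with tolerance $\epsilon$.

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be convex. A *$\delta$-cut* for $f$ at $y$ is an affine function $l$ such that

$$l\le f\ \text{ on }\mathbb R^n\qquad\text{and}\qquad f(y)-l(y)\le\delta. \tag{1}$$

An oracle returns such a cut for any $y$ and $\delta>0$ that we name. Smaller tolerances cost more.

Fábián (2000) adapted the level methods of Lemaréchal, Nemirovskii, and Nesterov (1995) to this oracle. His methods reach accuracy $\epsilon$ in about $\epsilon^{-2}$ calls, with tolerances proportional to the current gap. The intended applications were the integral functions of stochastic programming, such as the probabilistic constraints of Szántai (1988). We ask how many calls these functions really need, and how accurate the calls must be.

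Let $\xi$ be a standard normal vector in $\mathbb R^d$, and let $T$ be a $d\times n$ matrix with operator norm $\|T\|\le1$. We consider

$$f(x)=c^Tx+\mathrm E\,q(Tx+\xi), \tag{2}$$

where $q$ is convex and $1$-Lipschitz, and

$$g(x)=-\ln P(x),\qquad P(x)=\mathrm P(Tx+\xi\in K), \tag{3}$$

where $K$ is a closed convex set with non-empty interior. The function $g$ is convex by Prékopa (1973). Any non-degenerate normal distribution reduces to this form by an affine change of variables. The bounds on $T$ and $q$ fix the units of length and cost.

The decision $x$ lies in a known compact convex set $X$ of Euclidean diameter at most $D$, where $D\ge1$. The data $q,K,T$ are seen only through the oracle. We count oracle calls and oracle work, but not other arithmetic.

For $0<\epsilon\le1$ and $p\ge\frac12$ we prove the following bounds on the number of calls. They do not depend on $n$ or $d$. Factors polylogarithmic in $D/\epsilon$ and $m$ are omitted.

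| Problem over $X$ | Calls |
|---|---|
| $\min f(x)$ | $(D^2/\epsilon)^{2/5}+D$ |
| $\min c^Tx$ subject to $P(x)\ge p$ | $(D^2/\epsilon)^{2/5}+D$ |
| the same, $K$ a polyhedron with $m$ facets | $(D^2/\epsilon)^{1/3}+D$ |
| $\min f(x)$ subject to $P(x)\ge p$, with $\lvert c\rvert\le1$ | $D\,\epsilon^{-2/5}$ |

The constrained problems are assumed feasible, and the output satisfies $P(x)\ge p-\epsilon$. For linear objectives, $\epsilon$ is relative to the range of $c^Tx$ over $X$.

In high dimension, the first three bounds are optimal for deterministic methods, up to the omitted factors, once $\epsilon$ is small enough for the first term to dominate. (For the third, $m$ must be at least of the order of that term.) For general smooth convex functions the optimal exponent is $1/2$.

The tolerances can also be far larger than the gap. For fixed $D$, up to logarithmic factors, only $\delta/\epsilon$ calls have tolerance $\delta$ or finer. This gives the bound on total work stated in the abstract.

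Section 2 establishes the properties of (2) and (3) that we use. Section 3 describes and analyzes the method, and discusses related methods. Section 4 treats constraints, and Section 5 proves the lower bounds.

## 2 Recourse and Probability Functions

We write $|\cdot|$ for the Euclidean norm and $H(x)$ for the Hessian of the function under discussion. The notation $A\lesssim B$ means that $A$ is at most an absolute constant times $B$.

**Definition 1** *A convex $C^3$ function $f:\mathbb R^n\to\mathbb R$ is* regular *if the following hold for every $x$ and all unit vectors $u,w$.*

*(A1) $H(x)\preceq I$.*

*(A2) $|\nabla^3f(x)[u,u,w]|\le 50\ln(e/\mu)\,\big(u^TH(x)u+\mu\big)$ for every $0<\mu\le1$.*

*(A3) The function $t\mapsto u^T(\nabla f(x+tw)-\nabla f(x))$ extends holomorphically to the complex disc $|t|\le\frac12$, with modulus at most $3$.*

Regularity is preserved by convex combinations, by adding affine functions, and by composition with a linear map of norm at most $1$. Such a composition does not increase $\operatorname{tr}H$, $\operatorname{tr}H^2$, or the length of the gradient. In the proofs of this section we may therefore take $T=I$ and $c=0$.

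We use two standard facts about a random vector $Y$ with density proportional to $e^{-\Psi}$, where $\nabla^2\Psi\succeq3I$ (see Bakry, Gentil, and Ledoux (2014)). For a smooth $\Lambda$-Lipschitz function $h$,

$$\operatorname{Var}h(Y)\le\tfrac13\mathrm E|\nabla h(Y)|^2,\qquad \mathrm P\big(|h(Y)-\mathrm Eh(Y)|>t\big)\le2e^{-3t^2/(2\Lambda^2)}. \tag{4}$$

**Proposition 2** *The functions (2) and (3) are regular.*

*Proof.* For (2), shifting the normal density gives

$$\nabla f(x+tw)=\mathrm E\big[\nabla q(x+\xi)\,e^{tw^T\xi-t^2/2}\big],\qquad H(x)=\mathrm E\big[\nabla q(x+\xi)\,\xi^T\big]. \tag{5}$$

The Cauchy–Schwarz inequality gives (A1). It also gives (A3), because $\mathrm E|e^{tw^T\xi-t^2/2}-1|^2=e^{|t|^2}-1$.

For (3), let $\eta$ be $\xi$ conditioned on $x+\xi\in K$, and let $\bar\eta=\eta-\mathrm E\eta$. Then $\nabla g(x)=-\mathrm E\eta$ and $H(x)=I-\operatorname{Cov}\eta$. This proves (A1), and convexity of $g$ gives $\operatorname{Cov}\eta\preceq I$. With $\chi=w^T\bar\eta$,

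$$\nabla g(x+tw)-\nabla g(x)=tw-\frac{\mathrm E[\bar\eta\,e^{t\chi}]}{\mathrm E\,e^{t\chi}}.$$

For real $t$, convexity also gives

$$\ln\mathrm Ee^{t\chi}=t^2/2-\big[g(x+tw)-g(x)-t\nabla g(x)^Tw\big]\le t^2/2 .$$

Hence, for complex $|t|\le\frac12$,

$$|\mathrm Ee^{t\chi}-1|\le\mathrm E\big(e^{\chi/2}+e^{-\chi/2}-2\big)<\tfrac13,\qquad |\mathrm E[u^T\bar\eta\,e^{t\chi}]|\le e^{1/4}.$$

This proves (A3).

To prove (A2), split $\xi$ into independent normal parts with covariances $\frac23I$ and $\frac13I$. Let $V$ be the function (2) or (3) formed with the first part alone. By rescaling (A1), $0\preceq\nabla^2V\preceq\frac32I$. Let $V_u$ and $V_{uu}$ denote directional derivatives of $V$, evaluated at a random point $Y$ specified below, and let $R=3w^T(Y-\mathrm EY)$.

In case (2), let $Y$ be normal with mean $x$ and covariance $\frac13I$. Then

$$u^THu=\mathrm EV_{uu},\qquad \nabla^3f[u,u,w]=\mathrm E[V_{uu}R].$$

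Put $Z=V_{uu}$.

In case (3), let $Y$ have density proportional to $\exp(-V(y)-\frac32|y-x|^2)$. Then

$$u^THu=\mathrm EV_{uu}-\operatorname{Var}V_u,\qquad \nabla^3g[u,u,w]=\mathrm E\big[\big(V_{uu}-(V_u-\mathrm EV_u)^2\big)R\big].$$

By (4), $\operatorname{Var}V_u\le\frac13\mathrm E|\nabla^2V\,u|^2\le\frac12\mathrm EV_{uu}$. Put $Z=V_{uu}+(V_u-\mathrm EV_u)^2$.

In both cases $Z\ge0$, $\mathrm EZ\le3u^THu$, and the third derivative has modulus at most $\mathrm E[Z|R|]$. Integrating the tail bound in (4) gives

$$\mathrm E(V_u-\mathrm EV_u)^4\le9,\qquad \mathrm E(|R|-\tau)_+^2\le12e^{-\tau^2/6}\quad(\tau\ge0).$$

Thus $(\mathrm EZ^2)^{1/2}\le\frac92$, and

$$\mathrm E[Z|R|]\le\tau\,\mathrm EZ+\mathrm E[Z(|R|-\tau)_+]\le3\tau\,u^THu+16e^{-\tau^2/12}.$$

The choice $\tau=12\ln(e/\mu)$ gives (A2). □

These functions can have large curvature in only a few directions at a time.

**Proposition 3** *For (2), $\operatorname{tr}H(x)^2\le1$. For (3),*

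$$\operatorname{tr}H(x)^2\le4g(x),\qquad|\nabla g(x)|^2\le2g(x).$$

*If $K$ is a polyhedron with $m\ge1$ facets, then also*

$$\operatorname{tr}H(x)\le\frac{5\ln(2m)}{P(x)}+2g(x).$$

*Proof.* The components of $\xi$ are orthonormal in $L^2$. Bessel's inequality and (5) give $\operatorname{tr}H^2\le\mathrm E|\nabla q|^2\le1$.

For (3), the relative entropy of $\eta$ with respect to $\xi$ equals $g(x)$. Among distributions with a given mean and covariance, the normal one has the least relative entropy. If $h_i\in[0,1)$ are the eigenvalues of $H(x)$, then

$$g(x)\ge\tfrac12|\mathrm E\eta|^2+\tfrac12\sum_i\big(-h_i-\ln(1-h_i)\big)\ge\tfrac12|\nabla g(x)|^2+\tfrac14\sum_ih_i^2 .$$

For a polyhedron, let $b_i$ be the signed distance from the origin to the hyperplane of the $i$th facet of $K-x$. Let $\sigma_i$ be the integral of the normal density over that facet. The divergence theorem gives

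$$\operatorname{tr}H=d-\mathrm E|\eta|^2+|\mathrm E\eta|^2=\frac1{P(x)}\sum_ib_i\sigma_i+|\nabla g(x)|^2 .$$

We bound the sum by Nazarov's argument, reported by Klivans, O'Donnell, and Servedio (2008). The outward perpendicular prisms over the facets have disjoint interiors. For $b_i\ge0$, the $i$th prism has normal measure

$$\sigma_i\int_0^\infty e^{-tb_i-t^2/2}dt\ge\frac{\sigma_i}{1+b_i}.$$

Let $\tau=\sqrt{2\ln(2m)}>1$. The facets with $b_i\le\tau$ contribute at most $\tau(1+\tau)$ to the sum. Since $\sigma_i\le e^{-b_i^2/2}/\sqrt{2\pi}$, the others contribute at most $\tau/5$. The total is at most $5\ln(2m)$. □

**Remark 4** *In (2), $q$ and $T$ may themselves be random, if they are independent of $\xi$, obey the same bounds, and $\mathrm E|q(0)|<\infty$. Indeed, (A1)–(A3) and $\operatorname{tr}H^2\le1$ are preserved by averaging.*

## 3 Minimization over a Simple Set

We minimize a regular function $f$ over $X$, assuming that convex quadratic programs over $X$ can be solved. Let $f^\star$ be the optimal value. We are given $r\in\{1,2\}$ and $S\ge1$, and we will use the bound $\operatorname{tr}H(x)^r\le S^r$ at near-optimal points.

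For smooth functions and exact data, the optimal number of calls is of order $D/\sqrt\epsilon$; see Nemirovsky and Yudin (1983) and Nesterov (2005). Lan (2015) attained it with level methods. De Oliveira and Sagastizábal (2014) developed Fábián's oracle further. Devolder, Glineur, and Nesterov (2014) showed that, in their model of inexact oracles, acceleration must accumulate errors. Paing and Jacot (2026) reduce the total work for smooth functions to that of one accurate gradient when accuracy is sufficiently expensive. Their method is randomized and makes order $1/\epsilon$ iterations.

Learning the Hessian can beat the exponent $1/2$. Jiang and Mokhtari (2023) obtain an error of order $\sqrt{n\ln k}/k^{5/2}$ after $k$ steps, which depends on the dimension. Liu, Zhao, Xu, Yue, and Fang (2023) obtain the exponent $r/(2r+1)$ for quadratics with bounded $\operatorname{tr}H^r$, and a larger exponent for functions with Lipschitz Hessians. Both use exact gradients.

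Several of our ingredients have precedents. Condition (A2) is a relaxed form of the generalized self-concordance of Bach (2010). Local stability of the Hessian of a normal convolution was used by Jambulapati, Sidford, and Tian (2024). Our bundle defines a Nyström approximation; compare Frangella, Tropp, and Udell (2023). For matrix games, Karmarkar, O'Carroll, and Sidford (2025, 2026) charge failed steps to a matrix norm, and use several earlier iterates on dyadic scales as centers. Here dyadic centers serve to absorb the errors of rough cuts.

Throughout, put

$$\ell=\lceil C_0\ln(eDS/\epsilon)\rceil,\qquad\gamma=\ell^{-24}D^{-6},$$

where $C_0\ge100$ is a sufficiently large absolute constant. Constants hidden in $\lesssim$ do not depend on $C_0$. We have $2^{-\ell}\le\gamma\epsilon$. We make no attempt to minimize the powers of $\ell$.

The method works in stages. A stage starts from $x_0\in X$ with $f(x_0)-f^\star\le\Delta$, where $\epsilon<\Delta\le D^2$, and halves this bound. It works with the function

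$$\varphi(x)=f(x)+\tfrac\mu2|x-x_0|^2,\qquad\mu=\frac{\Delta}{2D^2}.$$

Let $x^\star$ minimize $\varphi$ over $X$, and let $F=\varphi-\varphi(x^\star)$. Then $F(x_0)\le\Delta$, and for $x\in X$,

$$F(x)\le\Delta/4\quad\text{implies}\quad f(x)-f^\star\le\Delta/2. \tag{6}$$

Adding a tangent of the quadratic term turns a $\delta$-cut for $f$ into one for $\varphi$.

### 3.1 Curvature on a Level Set

Write $G(x)=H(x)+\mu I$, $\|u\|_x^2=u^TG(x)u$, and $\|u\|_0=\|u\|_{x_0}$. By (A2), the symmetric form $\nabla^3\varphi(x)[\cdot,\cdot,w]$ lies between $-\ell|w|G(x)$ and $\ell|w|G(x)$. Hence

$$|\nabla^3\varphi(x)[u,v,w]|\le\ell\,\|u\|_x\|v\|_x|w|, \tag{7}$$

and integration along a segment gives

$$\|u\|_y^2\le e\,\|u\|_x^2\qquad\text{if }|y-x|\le1/\ell. \tag{8}$$

Let $L=\{x\in X\mid F(x)\le4\ell\Delta\}$, and let $L^+$ consist of the points within distance $1/\ell$ of $L$. Both sets are convex. The symmetry of the third derivative lets us compare Hessians at distant points of $L$.

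**Proposition 5** *For $x,x'\in L$ and every $u$,*

$$\|u\|_{x'}\le\|u\|_x+\ell^2\sqrt\Delta\,|u|,\qquad\|x-x^\star\|_x\le\ell^2D\sqrt\Delta. \tag{9}$$

*With $\kappa=4\ell^2D$, every $y\in L^+$ satisfies*

$$\kappa^{-1}\|u\|_0\le\|u\|_y\le\kappa\|u\|_0. \tag{10}$$

*Proof.* Put $v=x^\star-x$, $\psi(t)=\|v\|_{x+tv}^2$, and $\Gamma=4\ell\Delta$. The optimality of $x^\star$ gives

$$\int_0^1t\,\psi(t)\,dt=F(x)+\nabla\varphi(x^\star)^Tv\le\Gamma.$$

Let $\rho=1/(\ell D)$. By (8), $\psi$ varies by a factor of at most $e$ on $[0,\rho]$, so $\psi\le2e\Gamma/\rho^2$ there. At $t=0$ this proves the second inequality in (9). Using Cauchy–Schwarz on $[\rho,1]$, we also get

$$\int_0^1\sqrt{\psi(t)}\,dt\le\sqrt{2e\Gamma}+\sqrt{\Gamma\ln(\ell D)}\le\ell\sqrt\Delta .$$

The derivative of $\|u\|_{x+tv}^2$ is $\nabla^3\varphi[u,u,v]=\nabla^3\varphi[u,v,u]$. Applying (7) to the latter expression,

$$\Big|\frac d{dt}\|u\|_{x+tv}\Big|\le\frac\ell2\,|u|\sqrt{\psi(t)}.$$

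So $\|u\|_x$ and $\|u\|_{x^\star}$ differ by at most $\frac12\ell^2\sqrt\Delta\,|u|$. The same holds for $x'$, which proves (9).

Since $|u|\le\|u\|_x/\sqrt\mu$, it follows that $\|u\|_{x'}\le2\ell^2D\|u\|_x$. Together with (8), this gives (10). □

### 3.2 Handling Inexact Data

Subtracting the slopes of two nearby cuts gives an error that does not shrink with their distance. We interpolate along a longer segment instead.

Given $y$ and a unit vector $w$, take $\delta$-cuts for $\varphi$ at the points $y+t_jw$, where the numbers $\ell t_j$ are the zeros of the Chebyshev polynomial of degree $\ell+1$. Let $\pi(t)$ be the vector polynomial of degree at most $\ell$ that interpolates their slopes. We define two estimates, each using at most $\ell+1$ calls.

- $\operatorname{prod}_\delta(w)$ is $\pi'(0)$, computed with $y=x_0$. It estimates $G(x_0)w$.
- $\operatorname{diff}_\delta(y,y')$ estimates $\nabla\varphi(y')-\nabla\varphi(y)$. If $y'=y+tw$ with $0\le t\le1/\ell$, it is $\pi(t)-\pi(0)$. If $|y'-y|>1/\ell$, it is the difference of the slopes of two $\delta$-cuts at $y'$ and $y$.

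**Proposition 6** *Let $\delta\ge2^{-\ell}$. For every $u$, the error $\zeta$ of $\operatorname{prod}_\delta(w)$ satisfies*

$$|\zeta^Tu|\lesssim\ell^4\big(\sqrt\delta\,\|u\|_0+\ell\delta|u|\big). \tag{11}$$

*So does the error in the slope of a $\delta$-cut at $x_0$. For $y,y'\in L^+$, the error $\zeta$ of $\operatorname{diff}_\delta(y,y')$ satisfies*

$$|\zeta^Tu|\lesssim\ell^4\,|y'-y|\,\big(\kappa\sqrt\delta\,\|u\|_0+\ell\delta|u|\big). \tag{12}$$

*Proof.* Write $[u]_y=\sqrt\delta\|u\|_y+\ell\delta|u|$. Let $\zeta$ be the slope error of a single cut at $y$. If $[u]_y=\delta$, then $\|u\|_y^2\le\delta$ and $|u|\le1/\ell$. By (1) and (8),

$$\zeta^Tu\le\delta+\varphi(y+u)-\varphi(y)-\nabla\varphi(y)^Tu\le\delta+\tfrac e2\delta .$$

Hence $|\zeta^Tu|\le3[u]_y$ for every $u$.

Let $\psi(t)=u^T\nabla\varphi(y+tw)$, and let $\psi_\ell$ be its Taylor polynomial of degree $\ell$. By (A3) and Cauchy's estimate, the $j$th Taylor coefficient has modulus at most $4\cdot2^j|u|$ for $j\ge1$. On $|t|\le1/\ell$, both $\psi-\psi_\ell$ and its derivative therefore have modulus $\lesssim2^{-\ell}|u|\le[u]_y$.

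By the single-cut estimate and (8), the polynomial $u^T\pi-\psi_\ell$ has modulus $\lesssim[u]_y$ at the nodes. By discrete orthogonality, its Chebyshev coefficients in the variable $\ell t$ obey the same bound. The $j$th Chebyshev polynomial has derivative at most $j^2$ in modulus on $[-1,1]$. Consequently,

$$|u^T\pi'(t)-\psi'(t)|\lesssim\ell^4[u]_y\qquad(|t|\le1/\ell).$$

This proves (11). Integration and (10) give (12) for $|y'-y|\le1/\ell$. For larger distances, (12) follows from the single-cut estimate and (10). □

### 3.3 Description of the Method

In a stage, let $N=2^J$ be the least power of two with

$$N\ge\max\Big\{\ell^3D,\ (\ell^2SD^2/\Delta)^{r/(2r+1)}\Big\},$$

and put

$$\lambda=\frac{N^2\Delta}{\ell^2D^2},\qquad\beta=\frac N{16\ell},\qquad N_i=\frac N{2^i},\qquad\delta_i=N_i\gamma\Delta\quad(0\le i\le J).$$

These choices give

$$\lambda\ge\ell^4\Delta,\qquad(S/\lambda)^r\le N,\qquad D/\beta\le1/\ell,\qquad J+1\le\ell. \tag{13}$$

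The bundle stores curvature. It consists of a matrix $U$ with orthonormal columns, and a matrix $W$ that estimates $(G(x_0)+\lambda I)U$. It defines

$$b(s)=\max_\alpha\ (2s-U\alpha)^TW\alpha,\qquad\omega(s)=12\,b(s)+36\lambda|s|^2,$$

with $b=0$ for the empty bundle. The function $\omega$ is the proximal term of an accelerated scheme of the dual averaging kind, as in Nesterov (2005). A trial step that reveals new curvature is a *null step* and enlarges the bundle. The other steps are *serious*.

For $k\ge1$, let $i(k)$ be the largest $i$ such that $2^i$ divides $k$, and let $k'=k-2^{i(k)}$. Step $k$ uses the stability centers $x_{k-2^i}$ for $0\le i\le i(k)$. Its gradient estimate is carried over from step $k'$ with tolerance $\delta_{i(k)}$. Thus the short, frequent transfers are rough, and only the long, rare ones are accurate.

#### 3.3.1 The Framework of the Method

*Initialization.*

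> Take a $\frac1{18}$-cut for $f$ at any point of $X$, and let $x_0$ minimize it over $X$.
>
> Let $\Delta:=D^2$.

*Start stage.*

> If $\Delta\le\epsilon$, return $x_0$.
>
> Define $\varphi$ and the parameters above. Empty the bundle.
>
> Let $\bar x_0:=x_0$, and let $\bar a_0$ be the slope of a $\delta_J$-cut for $\varphi$ at $x_0$. Let $k:=1$.

*Move base point.*

> Let $\bar x_k:=\frac1{i(k)+1}\sum_{i=0}^{i(k)}x_{k-2^i}$ and $A_k:=1+\beta(i(k)+1)$.
>
> Let $\bar a_k:=\bar a_{k'}+\operatorname{diff}_{\delta_{i(k)}}(\bar x_{k'},\bar x_k)$.

*Find trial step.*

> Let $\hat z_k$ minimize $\sum_{j<k}a_j^Tz+\omega(z-x_0)/\beta$ over $z\in X$.
>
> Let $y_k:=\bar x_k+(\hat z_k-\bar x_k)/A_k$ and $a_k:=\bar a_k+\operatorname{diff}_{\delta_0}(\bar x_k,y_k)$.
>
> Let $z_k$ minimize $\sum_{j\le k}a_j^Tz+\omega(z-x_0)/\beta$ over $z\in X$. Let $s_k:=z_k-\hat z_k$.

*Update bundle.*

> Let $s^\perp:=s_k-UU^Ts_k$. If $s^\perp=0$, → *Serious step.*
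>
> Let $u:=s^\perp/|s^\perp|$ and $w:=\operatorname{prod}_{\delta_0}(u)+\lambda u$.
>
> If $u^Tw>4\lambda$, append $u$ to $U$ and $w$ to $W$, discard the trial step, and → *Find trial step.*

*Serious step.*

> Let $x_k:=\bar x_k+(z_k-\bar x_k)/A_k$.
>
> If $k<N$, increment $k$ and → *Move base point.*
>
> Otherwise replace $x_0$ by $\frac1N\sum_{j=1}^Nx_j$, halve $\Delta$, and → *Start stage.*

All iterates lie in $X$, and all oracle calls are within distance $1/\ell$ of $X$.

#### 3.3.2 Convergence Proofs

The next two propositions concern one stage, under the assumption

$$\Delta>1\qquad\text{or}\qquad\operatorname{tr}H(x_0)^r\le S^r. \tag{14}$$

Write $G_+=G(x_0)+\lambda I$ and $\|v\|_+^2=v^TG_+v$.

**Proposition 7** *There are at most $N$ null steps. The function $\omega$ is a positive definite quadratic form that never decreases during the stage, and $\omega(v)\le60\|v\|_+^2$. At a serious step,*

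$$\|s_k\|_y^2\le\omega(s_k)\qquad\text{for all }y\in L^+. \tag{15}$$

*Proof.* We have $\delta_0\le\ell^{-22}\lambda/N$. By (11), every tested pair $(u,w)$ satisfies

$$|v^T(w-G_+u)|\le\tfrac18\sqrt{\lambda/N}\,\|v\|_+\qquad\text{for all }v. \tag{16}$$

In particular, $u^Tw$ lies between $\frac78\|u\|_+^2$ and $\frac98\|u\|_+^2$.

At a null step, $\|u\|_+^2>3\lambda$, so $u^TH(x_0)u>\lambda$. If $\Delta>1$, this contradicts (A1) and (13). Otherwise, the columns $u_j$ of $U$ being orthonormal,

$$\sum_j\big(u_j^TH(x_0)u_j\big)^r\le\operatorname{tr}H(x_0)^r\le S^r .$$

So there are at most $(S/\lambda)^r\le N$ null steps.

Now $\sum_j|\alpha_j|\le\sqrt N|\alpha|$ and $\sqrt\lambda\,|\alpha|\le\|U\alpha\|_+$. Hence (16) gives

$$|v^T(W-G_+U)\alpha|\le\tfrac18\|v\|_+\|U\alpha\|_+ . \tag{17}$$

It follows that $b(s)$ is the maximum of a strictly concave quadratic in $\alpha$, and that $b$ is a positive semidefinite quadratic form. Appending a column enlarges the set over which we maximize, so $b$ cannot decrease. Moreover,

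$$b(s)\le\max_{t\ge0}\big(\tfrac94\|s\|_+t-\tfrac78t^2\big)\le2\|s\|_+^2,$$

which gives the upper bound on $\omega$.

Let $s=s_k$ be a serious step. Take $\alpha=U^Ts$, so that $U\alpha=s-s^\perp$. By (17),

$$b(s)\ge\|s\|_+^2-\|s^\perp\|_+^2-\tfrac18\|s+s^\perp\|_+\|s-s^\perp\|_+\ge\tfrac78\|s\|_+^2-\tfrac98\|s^\perp\|_+^2 .$$

The test gives $\|s^\perp\|_+^2\le\frac{32}7\lambda|s|^2$. Thus $\|s\|_+^2\le2b(s)+6\lambda|s|^2=\omega(s)/6$. Finally, (8), (9) and (13) give $\|s\|_y^2\le2e\|s\|_+^2$ on $L^+$. □

**Proposition 8** *The stage ends with a point $x\in X$ such that $f(x)-f^\star\le\Delta/2$.*

*Proof.* Indexed quantities refer to serious steps, and $\omega_k$ is the form used at step $k$. Define

$$Q_k=\sum_{j=1}^k\sum_{i=0}^{i(j)}\|x_j-x_{j-2^i}\|_0^2,\qquad\Theta_k=\sum_{j=1}^kF(x_j)+\beta F(x_k)+\frac\beta{4\kappa^2}Q_k .$$

We prove by induction that

$$\Theta_k\le N\Delta/5. \tag{18}$$

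This implies $x_k\in L$. For $k=N$ it proves the proposition, by convexity and (6).

Assume that $x_0,\dots,x_{k-1}\in L$. For $j\le k$ we then have $\bar x_j\in L$. The points $x_j$ and $y_j$ are within $D/\beta$ of $\bar x_j$, so they lie in $L^+$. By (10), $F$ is strongly convex on $L^+$ with modulus $\kappa^{-2}$ in the norm $\|\cdot\|_0$. The definition of $x_j$ can be written as

$$z_j=x_j+\beta\sum_{i=0}^{i(j)}(x_j-x_{j-2^i}). \tag{19}$$

*Step 1: the basic inequality.* Let $h$ be the exact tangent of $F$ at $y_j$. Since $x_j-y_j=s_j/A_j$ and $A_j\ge\beta$, (15) and (19) give

$$A_jF(x_j)\le A_jh(x_j)+\frac{\omega_j(s_j)}{2\beta}=h(z_j)+\beta\sum_{i=0}^{i(j)}h(x_{j-2^i})+\frac{\omega_j(s_j)}{2\beta}.$$

As $h(x^\star)\le0$, we have $h(z_j)\le\nabla\varphi(y_j)^T(z_j-x^\star)$. Strong convexity and (15) give

$$F(x_{j-2^i})-h(x_{j-2^i})\ge\frac{\|x_{j-2^i}-y_j\|_0^2}{2\kappa^2}\ge\frac{\|x_j-x_{j-2^i}\|_0^2}{4\kappa^2}-\frac{\omega_j(s_j)}{2A_j^2}.$$

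Using $\beta(i(j)+1)\le A_j$, we obtain

$$F(x_j)+\beta\sum_{i=0}^{i(j)}\Big(F(x_j)-F(x_{j-2^i})+\frac{\|x_j-x_{j-2^i}\|_0^2}{4\kappa^2}\Big)\le\nabla\varphi(y_j)^T(z_j-x^\star)+\frac{\omega_j(s_j)}\beta. \tag{20}$$

Let $\Psi_0=0$, and let $\Psi_j$ be the minimum over $z\in X$ of $\sum_{t\le j}a_t^T(z-x^\star)+\omega_j(z-x_0)/\beta$. The optimality of $\hat z_j$ and the monotonicity of the forms give

$$\Psi_j\ge\Psi_{j-1}+a_j^T(z_j-x^\star)+\omega_j(s_j)/\beta .$$

By Proposition 7, (9) and (13),

$$\Psi_k\le\omega_k(x^\star-x_0)/\beta\le120\lambda D^2/\beta=1920N\Delta/\ell\le N\Delta/16 .$$

Sum (20) over $j\le k$. For each $i$, the differences $F(x_j)-F(x_{j-2^i})$ telescope. Their initial terms total at most $\beta(J+1)F(x_0)\le N\Delta/16$. Their final terms are non-negative and include $\beta F(x_k)$. Therefore

$$\Theta_k\le N\Delta/8+|\mathcal E|,\qquad\mathcal E=\sum_{j=1}^k\big(a_j-\nabla\varphi(y_j)\big)^T(z_j-x^\star). \tag{21}$$

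*Step 2: the structure of the errors.* Sum (19) over the steps in $(j',j]$. The result is

$$\beta(i(j)+1)(x_j-x_{j'})=\sum_{j'<t\le j}(z_t-x_t).$$

Hence $|\bar x_j-\bar x_{j'}|\le3\cdot2^{i(j)}D/\beta$.

Each vector $a_t-\nabla\varphi(y_t)$ is a sum of elementary errors. An elementary error enters these sums for an interval of indices $t$, and we assign it a type:

- The error of $\operatorname{diff}(\bar x_{j'},\bar x_j)$ enters for $j\le t<j+2^{i(j)}$, and has type $i(j)$.
- The error of $\operatorname{diff}(\bar x_j,y_j)$ enters for $t=j$ only, and has type $0$.
- The error of $\bar a_0$ enters for all $t$, and has type $J$.

Group the errors of the first kind by type, and let the other two kinds form one family each. This gives $J+3$ families. A family of type $i$ has at most $N_i$ members, with disjoint intervals. By Proposition 6 and the distance bounds, an error $\zeta$ of type $i$ satisfies

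$$|\zeta^Tu|\lesssim\ell^4\,\frac{2^iD}\beta\big(\kappa\sqrt{\delta_i}\,\|u\|_0+\ell\delta_i|u|\big)\lesssim\ell^5D\Big(\kappa\sqrt{\frac{\gamma\Delta}{N_i}}\,\|u\|_0+\ell\gamma\Delta|u|\Big). \tag{22}$$

If $I$ is its interval, truncated at $k$, then it contributes $\zeta^TZ(I)$ to $\mathcal E$, where $Z(I)=\sum_{t\in I}(z_t-x^\star)$.

*Step 3: summing over a family of type $i$.* Clearly $\sum_I|Z(I)|\le ND$. For $I=(j_1,j_2]$, (19) gives

$$Z(I)=\sum_{t\in I}(x_t-x^\star)+\beta\sum_{\sigma=0}^J\big(x_{\lfloor j_2\rfloor_\sigma}-x_{\lfloor j_1\rfloor_\sigma}\big),$$

where $\lfloor\cdot\rfloor_\sigma$ means rounding down to a multiple of $2^\sigma$.

For fixed $\sigma$, the rounded intervals are still disjoint. Each splits into at most $2\ell$ dyadic intervals, and the squared increments over these are distinct terms of $Q_k$. By Cauchy–Schwarz,

$$\sum_I\big\|x_{\lfloor j_2\rfloor_\sigma}-x_{\lfloor j_1\rfloor_\sigma}\big\|_0\le\sqrt{2\ell N_iQ_k}.$$

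Strong convexity gives $\|x_t-x^\star\|_0^2\le2\kappa^2F(x_t)$. Since $Q_k\le4\kappa^2\Theta_k/\beta$, we get

$$\sum_I\|Z(I)\|_0\le\kappa\sqrt{2N\Theta_k}+\beta\ell\sqrt{2\ell N_iQ_k}\lesssim\ell\kappa\sqrt{N_iN\Theta_k}.$$

The factor $\sqrt{N_i}$ cancels against the one in (22). So the contribution of the family to $|\mathcal E|$ is

$$\lesssim\ell^6\kappa^2D\sqrt{\gamma N\Delta\,\Theta_k}+\ell^6D^2\gamma N\Delta\lesssim\ell^{-2}(N\Delta+\Theta_k).$$

There are at most $2\ell$ families. For $C_0$ large enough, $|\mathcal E|\le(N\Delta+\Theta_k)/16$. Substituting this into (21) proves (18). □

**Theorem 9** *Let $f$ be regular, $0<\epsilon\le1$, $r\in\{1,2\}$ and $S\ge1$. Assume that $\operatorname{tr}H(x)^r\le S^r$ whenever $x\in X$ and $f(x)\le f^\star+1$. Then the method returns $x\in X$ with $f(x)\le f^\star+\epsilon$. The number of oracle calls is*

$$\lesssim\ell^2\Big(\frac{SD^2}\epsilon\Big)^{r/(2r+1)}+\ell^5D .$$

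*Every tolerance is at least $\gamma\epsilon$, and the sum over all calls satisfies*

$$\sum\frac1\delta\lesssim\frac{\ell^2}{\gamma\epsilon}. \tag{23}$$

*Proof.* By (1) and (A1), the slope error of the initial cut $l$ satisfies $\zeta^Tu\le\frac1{18}+\frac12|u|^2$ for all $u$. So $|\zeta|\le\frac13$, and the first $x_0$ satisfies

$$f(x_0)\le l(x_0)+\tfrac1{18}+\tfrac13D+\tfrac12D^2\le f^\star+D^2 .$$

By induction, (14) holds at every stage, and Proposition 8 halves the bound on the gap.

A stage makes $\lesssim\ell N$ calls, by Proposition 7. There are at most $\ell$ stages. Summing a geometric series gives the bound on the number of calls.

For each $i$, a stage makes $\lesssim\ell N_i$ calls with tolerance $\delta_i=N_i\gamma\Delta$. It thus contributes $\lesssim\ell^2/(\gamma\Delta)$ to (23). These contributions again form a geometric series. □

**Corollary 10** *The expected recourse function (2) can be minimized over $X$ to accuracy $\epsilon\le1$ with $\lesssim\ell^2(D^2/\epsilon)^{2/5}+\ell^5D$ calls. If a $\delta$-cut costs $\delta^{-\nu}$ with $\nu\ge1$, the total oracle work is $\lesssim\ell^2(\gamma\epsilon)^{-\nu}$.*

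*Proof.* By Propositions 2 and 3, Theorem 9 applies with $r=2$ and $S=1$. For the work, use $\delta^{-\nu}\le(\gamma\epsilon)^{1-\nu}/\delta$ and (23). □

## 4 Constrained Minimization

Let $p\ge\frac12$, and assume that $P(x)\ge p$ for some $x\in X$. The oracle supplies cuts for $g=-\ln P$. Let $0<\epsilon\le1$.

Each procedure below makes $\lesssim\ell$ runs of the method, where $\ell$ and $\gamma$ are the parameters of those runs. If a $\delta$-cut costs $\delta^{-\nu}$ with $\nu\ge1$, the total oracle work is therefore $\lesssim\ell^3(\gamma\epsilon/8)^{-\nu}$.

### 4.1 Linear Objective

**Theorem 11** *Let $c^\star=\min\{c^Tx\mid x\in X,\ P(x)\ge p\}$, and let $V=\max_Xc^Tx-\min_Xc^Tx$. A point $x\in X$ with*

$$c^Tx\le c^\star+\epsilon V,\qquad P(x)\ge p-\epsilon$$

*can be found with $\lesssim\ell^3(D^2/\epsilon)^{2/5}+\ell^6D$ calls. If $K$ is a polyhedron with $m$ facets, then $\lesssim\ell^3\big(D^2\ln(2m)/\epsilon\big)^{1/3}+\ell^6D$ calls suffice.*

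*Proof.* Take $(r,S)=(2,4)$ in general, and $(r,S)=(1,110\ln(2m))$ for a polyhedron. By Proposition 3, $\operatorname{tr}H(x)^r\le S^r$ wherever $g(x)\le3$.

To test a level $t\ge\min_Xc^Tx$, minimize $g$ over $\{x\in X\mid c^Tx\le t\}$ with target accuracy $\epsilon/2$. On every entry to *Start stage*, first take a $\Delta$-cut $l$ at $x_0$.

If $l(x_0)-\Delta>\ln(1/p)$, the minimum exceeds $\ln(1/p)$. Then $t<c^\star$, and we abandon the run. Otherwise

$$g(x_0)\le\ln(1/p)+2\Delta .$$

This implies (14), so Propositions 7 and 8 apply to the next stage. A run that is never abandoned returns a point with $c^Tx\le t$ and $P(x)\ge pe^{-\epsilon}\ge p-\epsilon$.

The test succeeds at $t=\max_Xc^Tx$. Bisect the range of $c^Tx$, keeping a lower end that is at most $c^\star$ and an upper end at which the test succeeded. After $\lceil\log_2(1/\epsilon)\rceil$ halvings, the point found at the upper end is as required. □

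### 4.2 Recourse Objective

When both functions are given by oracles, we tune one dual variable, as the Constrained Level Method does.

**Theorem 12** *Let $f$ be as in (2) with $|c|\le1$, and let $f^\star$ be its minimum subject to $x\in X$ and $P(x)\ge p$. A point $x\in X$ with $f(x)\le f^\star+\epsilon$ and $P(x)\ge p-\epsilon$ can be found with $\lesssim\ell^3D\epsilon^{-2/5}+\ell^6D$ calls.*

*Proof.* Put $\hat g=g+\ln p$ and $e_\alpha=\alpha f+(1-\alpha)\hat g$ for $0\le\alpha\le1$. Each $e_\alpha$ is regular, and $\min_Xe_\alpha\le\alpha f^\star$. Cuts for $f$ and $g$ combine to cuts for $e_\alpha$.

The function $f$ varies by at most $2D$ on $X$. Expanding $g$ around a feasible point, with (A1) and Proposition 3, gives $0\le g\le3D^2$ on $X$.

If $x\in X$ and $e_\alpha(x)\le\min_Xe_\alpha+1$, then $(1-\alpha)g(x)\le2D+1+\ln2\le4D$. By Proposition 3, the Hessian of $e_\alpha$ at $x$ has Frobenius norm at most $1+4\sqrt D$. Theorem 9, with $r=2$ and $S=5\sqrt D$, thus yields an $\epsilon/8$-minimizer $x_\alpha$ of $e_\alpha$. One more call gives a number $v_\alpha$ with

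$$v_\alpha\le\hat g(x_\alpha)\le v_\alpha+\epsilon/2 .$$

We have $v_0\le\epsilon/8$. If $v_1\le\epsilon/2$, then $x_1$ is as required. Otherwise, bisection finds $\alpha<\alpha'$ with

$$\alpha'-\alpha\le\frac\epsilon{40D^2},\qquad v_\alpha\le\frac\epsilon2<v_{\alpha'}.$$

Both $x_\alpha$ and $x_{\alpha'}$ are $\epsilon/4$-minimizers of $e_\alpha$.

Choose convex weights for which $v_\alpha$ and $v_{\alpha'}$ average to $\epsilon/2$. Let $x$, $\bar f$ and $\bar g$ be the corresponding averages of the two points and of their values of $f$ and $\hat g$. Then

$$\epsilon/2\le\bar g\le\epsilon,\qquad\alpha\bar f+(1-\alpha)\bar g\le\alpha f^\star+\epsilon/4 .$$

Hence $\alpha(\bar f-f^\star)\le\alpha\epsilon/2-\epsilon/4$. This forces $\alpha>0$ and $\bar f\le f^\star+\epsilon/2$. By convexity, $f(x)\le\bar f$ and $\hat g(x)\le\epsilon$. □

## 5 Lower Bounds

We adapt the resisting oracle of Nemirovsky and Yudin (1983). Sign symmetry ensures that the integration does not reveal the hidden directions.

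**Theorem 13** *Let $D\ge1$, let $k\ge\max\{D,11\}$ be an integer, and let $X$ be the ball of radius $D/2$ about the origin of $\mathbb R^n$, where $n\ge2k$. Consider a deterministic method that makes fewer than $k$ exact calls, anywhere in $\mathbb R^n$, and returns a point $y$.*

*(a) For some function (2), $f(y)-\min_Xf\gtrsim D^2k^{-5/2}$.*

*(b) For some function (3), $\max_XP-P(y)\gtrsim D^2k^{-5/2}$.*

*(c) For some function (3) with a polyhedron of $2k$ facets, $\max_XP-P(y)\gtrsim D^2k^{-3}$.*

*In (b) and (c), $\max_XP$ is at least $\frac12$ and depends only on $k$.*

*Proof.* Let $\theta=D/(2\sqrt k)$. For orthonormal $v_1,\dots,v_k$, define $t(x)\in\mathbb R^k$ by

$$t_1(x)=\tfrac12(\theta-v_1^Tx),\qquad t_j(x)=\tfrac12(v_{j-1}-v_j)^Tx\quad(2\le j\le k).$$

The linear part of this map has norm at most $1$, and its constant part can be absorbed into $q$ or $K$. Our functions have the form $h(t(x))$, where $h$ is convex, differentiable, and invariant under permutations and sign changes of the coordinates. The minimum is $h(0)$, attained at $\theta\sum_jv_j\in X$.

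We may assume that there are exactly $k-1$ calls, at $y_1,\dots,y_{k-1}$. Let $y_k=y$. When $y_j$ is named, choose $v_j$ orthogonal to $y_1,\dots,y_j$ and $v_1,\dots,v_{j-1}$. Then $t_i(y_j)=0$ for $i>j$, and the corresponding partial derivatives of $h$ vanish by symmetry. The answer at $y_j$ thus depends only on $v_1,\dots,v_j$, so the construction is consistent.

Since $v_k^Ty=0$, we have $\sum_jt_j(y)=\theta/2$. Convexity and permutation symmetry give

$$h(t(y))\ge h(\tau\mathbf 1),\qquad\tau=\frac\theta{2k}=\frac D{4k^{3/2}},$$

where $\mathbf 1$ is the vector of ones. Note that $k\tau^2\le1$.

(a) Take $h(t)=k^{-1/2}\sum_j\mathrm E|t_j+\xi_j|$, a simple recourse function. The second derivative of $s\mapsto\mathrm E|s+\xi_1|$ is twice the normal density. Hence $h(\tau\mathbf 1)-h(0)\gtrsim\sqrt k\,\tau^2$.

(b) Take $h(t)=-\ln\mathrm P(|t+\xi|^2\le k)$. Let $C_j$ be the probability that a chi-square variable with $j$ degrees of freedom is at most $k$. The maximal probability is $C_k\ge\frac12$. The probability at $\tau\mathbf 1$ is the mixture of the numbers $C_{k+2j}$ with Poisson weights of mean $k\tau^2/2$. By Stirling's formula, the loss is at least

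$$\big(1-e^{-k\tau^2/2}\big)(C_k-C_{k+2})=\big(1-e^{-k\tau^2/2}\big)\frac{(k/2)^{k/2}e^{-k/2}}{\Gamma(k/2+1)}\gtrsim\sqrt k\,\tau^2 .$$

(c) Choose $B$ with $\mathrm P(|\xi_1|>B)=1/(2k)$. Then $B\ge2$. Take $h(t)=-\ln\mathrm P(t+\xi\in[-B,B]^k)$. The maximal probability is $(1-\frac1{2k})^k\ge\frac12$. We have

$$\mathrm P(|\tau+\xi_1|>B)-\mathrm P(|\xi_1|>B)=\mathrm E\big[e^{-\tau^2/2}\cosh(\tau\xi_1)-1;\ |\xi_1|>B\big]\ge\frac{\tau^2}{4k}.$$

So the probability at $\tau\mathbf 1$ is at most $e^{-\tau^2/4}$ times the maximum. The loss is $\gtrsim\tau^2$. □

Taking $c=0$ and $p=\max_XP$ transfers (b) and (c) to the problem of Theorem 11. Thus order $(D^2/\epsilon)^{2/5}$ calls are necessary for $\epsilon\le c_1D^{-1/2}$, where $c_1>0$ is an absolute constant. For polyhedra, order $(D^2/\epsilon)^{1/3}$ calls are necessary for $\epsilon\le c_1/D$. The dimension, and in the latter case $m$, must be at least a constant multiple of these numbers.

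**Remark 14** *Normality cannot be replaced by log-concavity. Let $\xi$ be uniform on $[-1,1]^k$, and let $q(y)=(\max_j|y_j|-1)_+$. In the proof above, $h(0)=0$, and for $k\ge D^2$,*

$$h(\tau\mathbf 1)\ge\tfrac\tau2\big(1-(1-\tau/4)^k\big)\gtrsim D^2k^{-2}.$$

*So the exponent for uniform right-hand sides is at least $1/2$.*

**Remark 15** *One accurate call is unavoidable. Let $X=[-\frac12,\frac12]$ and $f_\pm(x)=12\epsilon\,\mathrm E|x\mp\frac12+\xi|$, with $\epsilon\le\frac1{12}$. These functions have no common $\epsilon$-minimizer. They differ by at most $12\epsilon$ everywhere, so the tangents of $f_+-12\epsilon$ are $24\epsilon$-cuts for both. A correct deterministic method must therefore ask for a tolerance below $24\epsilon$. For fixed $D$ and $\nu$, the work bound of Corollary 10 is optimal up to logarithmic factors.*

## 6 Summary and Conclusions

With a normal right-hand side, recourse and probability functions have few directions of large curvature, and their Hessians are stable on level sets. A bundle of curvature estimates exploits this. For fixed diameter, it gives the optimal dimension-free exponents for deterministic methods: $2/5$ in general, and $1/3$ for a linear objective under a polyhedral probabilistic constraint.

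The balance between optimization and estimation that Fábián sought can be achieved in the same run. When tolerance $\delta$ costs $\delta^{-\nu}$ with $\nu\ge1$, and the diameter is fixed, the oracle work is that of polylogarithmically many accurate cuts.

The results concern oracle complexity in high dimension, and the constants in the proofs are not practical. The lower bounds do not cover methods that sample $q$ or $K$ directly. We have not determined the complexity in the range where the additive term $D$ dominates, nor the best dependence on $D$ in $\gamma$ and in Theorem 12.
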